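\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Noisy Gradient Descent on ReLU Networks Learns Low-Rank Polynomials of Every Degree under Every Distribution and Classifies Unions of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

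\begin{abstract}
We study noisy stochastic gradient descent with weight decay on ReLU networks whose trained layer has a width independent of the dimension $d$. For every degree $p$ and every data distribution on the sphere, a three-layer network with a random, normalized first layer matches the loss of every low-rank polynomial of degree $p$ whose factors have bounded moments. It uses polynomially many steps and $O(d^{\lceil p/2\rceil}\log d)$ examples, whereas kernel methods need order $d^p$. As a consequence, classes that are unions of subspaces are learned in polynomial time, even if the subspaces intersect or are linearly dependent. When each class is a single subspace, a plain two-layer network of dimension-free width suffices. The proof requires neither linearization nor mixing. A free energy keeps the neurons spread out, and while they are spread out, training cannot stall above the loss of the best low-rank quadratic form in the inputs of the trained layer.
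\end{abstract}

\section{Introduction}
Gradient methods train networks of modest width on data that no hyperplane separates, and often need fewer examples than a kernel method. Theory explains this only in part. Linearization applies to general data, but gives kernel sample sizes. Mean-field theory gives better sample sizes, but in general needs exponential time. Analyses that follow the trajectory can give both speed and small samples, but they usually depend on one explicit input distribution.

Long, Yin and Xin \cite{LYX} took up this problem for classes that lie in orthogonal subspaces. They proved that gradient descent converges, assuming that the weights stay bounded. Their fast phase begins when the convex hull of the weight directions surrounds the origin. This takes more neurons than the dimension of a subspace, and their bound on the preceding slow phase is exponential in that dimension. Their experiments suggest that orthogonality is unnecessary, and they ask how the width and the rate of convergence are related.

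We answer this question for gradient descent with injected noise, in a much more general setting. A union of subspaces is the zero set of a polynomial, so we compare the trained network with polynomials. Our main theorem assumes nothing about the labels or the input distribution. The distribution enters only through a norm of the polynomial used for comparison.

\subsection{Prior Works and Our Contributions}
Leaky ReLU networks of any width compete with linear classifiers \cite{BGMS,FCG}. For nonlinear classes, guarantees through the tangent kernel hold once the width is polynomial in the inverse kernel margin \cite{JT}. Beyond kernels, Glasgow \cite{Gla} showed that SGD learns XOR on the uniform cube from $d\,\mathrm{polylog}(d)$ examples. For a Gaussian single-index model with information exponent $p$, about $d^{p/2}$ examples suffice after smoothing the loss \cite{DNGL} or averaging Langevin iterates \cite{WDL}. Mean-field Langevin dynamics learns parities and multi-index models from about $d$ examples, with time bounds exponential in $d$ for isotropic data in Euclidean space \cite{SWON,MWE}. Distribution-free separations between learned and fixed features were found recently \cite{Bar,Sep}. Their subject is the existence of a separation, while ours is the sample exponent for a standard class.

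The closest works are \cite{BL,CBL}. Bai and Lee \cite{BL} gain a factor $d$ over the tangent kernel on isotropic data. They use a smooth activation, random sign flips, a special regularizer and width polynomial in $d$. Chen et al.\ \cite{CBL} obtain the exponent $\lceil p/2\rceil$ from whitened random features, under a condition on the feature covariance. The model they train is a quadratic Taylor approximation of a network. The idea of splitting a polynomial into two factors and representing each by whitened random features is theirs.

Our contributions are as follows.
\begin{itemize}
\item We prove the sample bound $O(d^{\lceil p/2\rceil}\log d)$ for an actual ReLU network, in polynomial time and under every distribution (Theorem \ref{main2}). The width of the trained layer does not depend on $d$.
\item For the two-layer architecture of \cite{LYX}, with no whitening, we prove a last-iterate guarantee against all quadratic forms of controlled nuclear norm (Theorem \ref{main1}). It holds at every width above a dimension-free threshold.
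\item We classify labeled unions of subspaces at arbitrary angles (Corollary \ref{sub}). The weights are not assumed bounded, and there may be far fewer trained neurons than dimensions.
\item We introduce a spreading condition, which replaces the convex hull condition, and show that it rules out poor stationary states (Proposition \ref{land}). This is the main new ingredient.
\end{itemize}

Several tools are borrowed. Relative entropy was used to control noisy training in \cite{CCGZ,TGH}, there in order to keep the tangent kernel stable. Drawing conclusions from a Markov chain that has not mixed is the theme of \cite{LMR}. Second-order conditions are known to give global optimality for quadratic activations \cite{DL}. A slowly shrinking output scale appears in \cite{ALL}. Our treatment of discrete time adapts \cite{VW,BCE,DNR} to a discontinuous gradient.

\medskip
\noindent{\bf Organization.} Section 2 defines the networks and the algorithm. Section 3 states the two theorems and derives them from the results of Sections 4 and 5, which treat the landscape and the dynamics. Section 6 works out examples.

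\medskip
\noindent{\bf Notations.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_a$ for the $L^a$ norm of a random variable. The unit sphere of $\R^d$ is $\Sph^{d-1}$. We set $\sigma(u)=\max(u,0)$ and $\sigma'(u)=1_{\{u>0\}}$. The letter $C$ is an absolute constant and $C_q$ depends only on $q$. Both may change from line to line.

\section{Problem Setup}
Let $n\ge2$, let $\D$ be a distribution of pairs $(x,y)\in\Sph^{d-1}\times[n]$, and put $\Sigma=\E\,xx^\top$. We use two parameters: an accuracy $0<h\le\min(h_0,1/n)$, where $h_0$ is a small absolute constant, and a scale $\kappa\in(0,2]$. The number of examples will be roughly $1/\kappa$.

\medskip
\noindent{\bf Two-layer network.} Split $nk$ neurons into groups $J_1,\dots,J_n$ of size $k$. For $W=[w_1,\dots,w_{nk}]$ let
\begin{equation}\label{net}
f_i(W;x)=\sum_{j\in J_i}\sigma(\ip{w_j}{x}),\qquad i\in[n].
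\end{equation}
The predicted label is the index of the largest output. Up to a term common to all outputs, this is the bias-free network of \cite{LYX}.

\begin{assumption}\label{ass}
For each $y$, the loss $\ell(\cdot,y):\R^n\to[0,\infty)$ is convex and $C^2$, and is unchanged when a constant is added to all coordinates. Moreover $\ell(0,y)\le n$, $\sum_i|\partial_i\ell|\le2$ and $\|\nabla^2\ell\|\le1/h$.
\end{assumption}

This assumption is in force throughout. Cross-entropy satisfies it. So does the multi-class hinge loss, after dividing by $n$ and replacing $\max(u,0)$ by $h\log(1+e^{u/h})$. For a function $Q$ with values in $\R^n$, write $l(Q)=\E_\D\,\ell(Q(x),y)$. Also write $l(W)=l(f(W;\cdot))$.

\medskip
\noindent{\bf Algorithm.} Given the number of steps $T$, set
$$\tau_0=\frac{h^{-21}}{k},\qquad B=\frac1{h\kappa},\qquad \eta=\frac{\log(1/h)}{\kappa T},\qquad \vartheta=e^{-\kappa\eta}.$$
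The entries of $W^0$ are independent $N(0,\tau_0^2)$ variables, and
\begin{equation}\label{gd}
W^{t+1}=\vartheta(1-\eta)\,W^t-\tau_0\vartheta^{t+1}\big(\eta B\,G^t+\sqrt{2\eta}\,\xi^t\big).
\end{equation}
Here $\xi^t$ is a fresh standard Gaussian matrix. The matrix $G^t$ is the gradient of the loss at $W^t$, averaged over a fresh mini-batch of any size from the training distribution. Thus \eqref{gd} is stochastic gradient Langevin dynamics \cite{WT} with weight decay and a geometrically decaying step size. \emph{Training on $N$ examples} means that the training distribution is the empirical distribution of $N$ independent draws from $\D$.

\medskip
\noindent{\bf Three-layer network.} We put a fixed random layer of width $m$ in front of \eqref{net}. With independent standard Gaussian $v_a\in\R^d$ and $b_a\in\R$, let
$$\bar\phi(x)=m^{-1/2}\big(\sigma(\ip{v_a}{x}+b_a)\big)_{a\le m},\qquad \phi=\bar\phi/\max(1,|\bar\phi|).$$
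Let $\hat\Sigma_\phi$ be the average of $\phi\phi^\top$ over $N$ further, unlabeled examples. We whiten the features and pad them with noise to unit length:
\begin{equation}\label{norm}
\Omega=(I+4\hat\Sigma_\phi/\kappa)^{-1/2},\qquad
\tilde x=\Big(\Omega\phi(x),\ \sqrt{1-|\Omega\phi(x)|^2}\;\nu\Big)\in\Sph^{2m-1}.
\end{equation}
The vector $\nu$ is uniform on $\Sph^{m-1}$ and is drawn independently for each example. The output is $f(W;\tilde x)$, and only $W$ is trained. The matrix $\Omega$ acts as a preconditioner and the padding acts as a random bias. The loss $l(W)$ now includes the expectation over $\nu$. By convexity, averaging the outputs over $\nu$ gives a deterministic predictor whose loss is no larger.

\medskip
\noindent{\bf Comparison classes.} A \emph{quadratic form} is a map $Q$ with $Q_i(x)=x^\top A_ix$ for symmetric matrices $A_1,\dots,A_n$. Its size is
\begin{equation}\label{qn}
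\|Q\|_\kappa=\inf\big\{\kappa\tr H+\|x^\top Hx\|_4:\ -H\preceq A_i\preceq H\text{ for all }i\big\}.
\end{equation}
For a polynomial $g$, let $|g|$ be the Euclidean norm of its coefficients in the monomial basis, and put $[g]=\sqrt\kappa\,|g|+\|g(x)\|_8$. For a polynomial map $Q$ of degree at most $2q$, let
\begin{equation}\label{pn}
\|Q\|_{q,\kappa}=\inf\Big\{\sum_{i,a}[g_{ia}][g'_{ia}]:\ Q_i=\sum_a g_{ia}g'_{ia}\ \ \D\text{-a.s.},\ \ \deg g_{ia},\deg g'_{ia}\le q\Big\},
\end{equation}
where the sums are finite. By a low-rank polynomial of degree $p$ we mean one with $\|Q\|_{q,\kappa}=O(1)$ for $q=\lceil p/2\rceil$ and $\kappa=d^{-q}$. Section 6.2 shows that this includes juntas and polynomials of a few projections.

\section{Main Results}
The first theorem concerns the two-layer network. Its only hypothesis on the data is that $\kappa$ bounds the second moment matrix.

\begin{theorem}\label{main1}
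Let $k\ge h^{-42}$ and $T\ge(kd)^C$. Suppose that either
\begin{enumerate}
\item[(a)] $\|\Sigma\|\le\kappa$ and the training distribution is $\D$, or
\item[(b)] $\|\Sigma\|\le\kappa/2$ and we train on $N\ge\kappa^{-1}(h^{-24}+C\log d)$ examples.
\end{enumerate}
Then every quadratic form $Q$ satisfies
$$\E\,l(W^T)\le l(Q)+Cnh\,(1+\|Q\|_\kappa).$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main1}]
Part (a) is contained in Proposition \ref{conv}.

For (b), mark empirical quantities with a hat. By the matrix Chernoff bound (F2) below, $\|\hat\Sigma\|\le\kappa$ except with probability $de^{-N\kappa/6}$. Since $\kappa\ge\|\Sigma\|\ge1/d$, Lemma \ref{crude} shows that the exceptional event contributes at most $(d/h)^Cde^{-N\kappa/6}\le h$ to $\E\,l(W^T)$.

Outside that event, Proposition \ref{conv} applies to the empirical distribution. It bounds the training loss and gives \eqref{sc} at the last step. With $\Gamma$ as in Lemma \ref{gen}, we get
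$$\E[l(W^T)\mid\text{sample}]\le\hat l(Q)+Cnh\big(1+\widehat{\|Q\|}_\kappa\big)+\Gamma.$$
All three terms are nonnegative. We have $\E\,\hat l(Q)=l(Q)$ and $\E\,\Gamma\le Cnh$, and Jensen's inequality gives $\E\widehat{\|Q\|}_\kappa\le\|Q\|_\kappa$. Taking expectations proves (b).
\end{proof}

The second theorem covers all degrees and has no hypothesis on the data. The scale $\kappa$ is now a free parameter.

\begin{theorem}\label{main2}
Let $\D$ be any distribution on $\Sph^{d-1}\times[n]$ and let $\kappa\in(0,1]$. Train the three-layer network on $N$ examples, where
$$k\ge h^{-42},\qquad m\ge h^{-2}/\kappa,\qquad N\ge\kappa^{-1}(h^{-24}+C\log m),\qquad T\ge(km)^C.$$
Then, for every $q\ge1$ and every polynomial map $Q$ of degree at most $2q$,
$$\E\,l(W^T)\le l(Q)+C_q\,nh\,(1+\|Q\|_{q,\kappa}).$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main2}]
Condition on the first layer. Lemma \ref{dec} provides a quadratic form $Q^*$ in the features $\phi$, and Proposition \ref{white} bounds the expected loss by $l(Q^*\circ\phi)+Cnh(1+\|Q^*\|_\kappa)$. Now average over the first layer and use the two estimates of Lemma \ref{dec}.
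\end{proof}

\begin{remark}
Fix $n$, $p$ and a target excess loss. With $q=\lceil p/2\rceil$ and $\kappa=d^{-q}$, the network competes with all low-rank polynomials of degree $p$. It has $O(1)$ trained neurons and $O(d^q)$ random ones, and it uses $O(d^q\log d)$ examples and $d^{O(q)}$ steps. We have not optimized the exponents of $h$.
\end{remark}

\begin{remark}
Kernel methods need order $d^p$ examples for this class, by a well-known dimension argument. On the uniform cube the $\binom dp$ parities of degree $p$ are orthonormal. A kernel predictor lies in a space of dimension at most $N$ that does not depend on the labels. By Bessel's inequality, its squared correlation with a random one of these parities is on average at most $N/\binom dp$.

For general efficient algorithms, statistical query and low-degree lower bounds of order $d^{p/2}$ hold for Gaussian single-index models of generative exponent $p$ \cite{DPLB}. This is evidence that our exponent is the best possible for even $p$. We do not prove a lower bound of that kind here.
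\end{remark}

\section{Preliminaries}
We use three standard facts. Throughout, $\gamma$ denotes the standard Gaussian law and its density.
\begin{enumerate}
\item[(F1)] \emph{Transport} \cite{Tal}. Any law $\mu$ admits a coupling of $Z\sim\mu$ and $Z^\circ\sim\gamma$ with $\E|Z-Z^\circ|^2\le2\KL(\mu\|\gamma)$.
\item[(F2)] \emph{Matrix Chernoff} \cite{Tro}. Let $\bar X$ be the mean of $N$ independent copies of a $d\times d$ random matrix $X$ with $0\preceq X\preceq RI$. If $\E X\preceq\lambda I$, then $\Prob(\|\bar X\|>2\lambda)\le de^{-N\lambda/(3R)}$. If $\E X=I$, then $\Prob(\lambda_{\min}(\bar X)<1/2)\le de^{-N/(8R)}$.
\item[(F3)] \emph{Gaussian comparison} \cite{Vit}. Suppose two Gaussian processes have the same mean function, and each increment of the first has variance at most that of the corresponding increment of the second. Then the expected supremum of the first is at most that of the second.
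\end{enumerate}

\subsection{Decomposition}
A low-rank polynomial is close to a small quadratic form in the random features. The construction follows the idea of \cite{CBL}.

\begin{lemma}\label{dec}
Let $m\ge h^{-2}/\kappa$ and let $Q$ have degree at most $2q$. There is a quadratic form $Q^*$ on $\R^m$, depending on the first layer, such that
$$\E\|Q^*\|_\kappa\le C_q(1+\|Q\|_{q,\kappa}),\qquad \E\,l(Q^*\circ\phi)\le l(Q)+C_qh(1+\|Q\|_{q,\kappa}).$$
Here $\|Q^*\|_\kappa$ is computed under the law of $\phi(x)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{dec}]
First take one polynomial $g=\sum_\beta g_\beta x^\beta$ of degree at most $q$. For each multi-index $\beta$, choose $e\in\{0,1\}$ so that $j=e+\sum_a\beta_a$ is even. Let $\mathrm{He}$ denote the probabilists' Hermite polynomials. For $|x|=1$, Gaussian integration by parts gives
$$\E\big[\mathrm{He}_\beta(v)\,\mathrm{He}_e(b)\,\sigma(\ip vx+b)\big]=c_j\,x^\beta,\qquad c_j=2^{(1-j)/2}\,\E[\mathrm{He}_j(b)\sigma(b)].$$
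Here $c_0>0$. For even $j\ge2$ the last expectation equals $\mathrm{He}_{j-2}(0)/\sqrt{2\pi}$, so $c_j\ne0$. Hence the function
$$\psi_g(v,b)=\sum_\beta c_j^{-1}g_\beta\,\mathrm{He}_\beta(v)\,\mathrm{He}_e(b)$$
satisfies $\E[\psi_g(v,b)\,\sigma(\ip vx+b)]=g(x)$. Orthogonality and Gaussian hypercontractivity give $\|\psi_g\|_{16}\le C_q|g|$.

Put $u_g=m^{-1/2}(\psi_g(v_a,b_a))_{a\le m}$, so that $\|\,|u_g|\,\|_{16}\le C_q|g|$. For fixed $x$, the quantities $\ip{u_g}{\bar\phi(x)}$ and $|\bar\phi(x)|^2$ are averages of $m$ independent variables, with means $g(x)$ and $1$. By the Marcinkiewicz--Zygmund inequality, the first deviates from its mean by at most $C_q|g|/\sqrt m$ in $L^8$, and the second by at most $C/\sqrt m$ in $L^{16}$. Also $|\phi-\bar\phi|\le\big||\bar\phi|^2-1\big|$. So $g^*=\ip{u_g}{\phi}$ satisfies
\begin{equation}\label{app}
\big(\E\,|g^*(x)-g(x)|^8\big)^{1/8}\le C_q|g|/\sqrt m\le C_qh\,[g],
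\end{equation}
where the expectation is over $x$ and the first layer.

Now take a nearly optimal representation in \eqref{pn}. Rescale each product so that $[g]=[g']$, and use $4gg'=(g+g')^2-(g-g')^2$. This writes each $Q_i$ as a sum of terms $\pm g^2$, with $\sum[g]^2\le2\|Q\|_{q,\kappa}+1$ over all terms. Define $Q^*$ by replacing each $g$ with $g^*$. The matrix $H=\sum u_gu_g^\top$ is admissible in \eqref{qn}, so
$$\E\|Q^*\|_\kappa\le\sum\E\big[\kappa|u_g|^2+\|g^*\|_{L^8(\D)}^2\big]\le C_q\sum[g]^2.$$
Finally, $\E\,l(Q^*\circ\phi)-l(Q)\le2\sum\E|g^{*2}-g^2|\le C_qh\sum[g]^2$ by \eqref{app}.
\end{proof}

\subsection{Landscape}
In this subsection $\|\Sigma\|\le\kappa$ and $k\ge h^{-42}$. We write $W=\tau Z$ with $0<\tau\le\tau_0\le h^{21}$, and denote the columns of $Z$ by $z_j$. The \emph{residual} is $r=\nabla\ell(f(\tau Z;x),y)$. By Assumption \ref{ass}, $\sum_ir_i=0$ and $|r_i|\le1$. Define
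$$U(Z)=\tfrac12|Z|^2+\frac B\tau\,l(\tau Z).$$
For $j\in J_i$ and almost every $Z$,
\begin{equation}\label{grad}
\nabla_jU=z_j+B\,\nabla_jl(\tau Z),\qquad \nabla_jl(\tau Z)=\E_\D\big[r_i\,\sigma'(\ip{z_j}x)\,x\big].
\end{equation}
Testing against unit vectors shows that $|\nabla_jl|\le\sqrt\kappa$.

We study a random $Z$. Let its density $\mu$ be smooth and positive, with $\E|Z|^2$ and $\E|\nabla\log\mu|^2$ finite. Put
$$Y=\nabla\log\mu(Z),\qquad S=Y+\nabla U(Z),\qquad \mathcal I=\E|S|^2.$$
The relative Fisher information $\mathcal I$ plays the role of a squared gradient norm. The pair $(x,y)\sim\D$ is independent of $Z$, and $\avg_j$ is the average over one group $J_i$.

We say that $\mu$ satisfies the \emph{spreading condition} if
\begin{equation}\label{sc}
\KL(\mu\|\gamma)\le2h^{18}k/\kappa .
\end{equation}
This lets each neuron move a distance of order $\kappa^{-1/2}$ along a useful direction. Yet a typical input still sees nearly Gaussian pre-activations, as the next lemma shows.

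\begin{lemma}\label{geo}
Assume \eqref{sc}. Then $\E\avg_j\ip{z_j}x^2\le4$. If $\psi:\R\to[0,1]$ is $h^{-4}$-Lipschitz and $\bar\psi$ is its mean under $N(0,1)$, then
$$\big\|\avg_j\psi(\ip{z_j}x)-\bar\psi\big\|_2\le3h^5.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{geo}]
Take the coupling (F1), independently of $x$. Then
$$\E\avg_j\ip{z_j-z_j^\circ}x^2\le\frac\kappa k\,\E|Z-Z^\circ|^2\le4h^{18}.$$
Given $x$, the variables $\ip{z_j^\circ}x$ are independent standard Gaussians. The first claim follows from the triangle inequality. The norm in the second claim is at most $k^{-1/2}+2h^9h^{-4}\le3h^5$.
\end{proof}

The next proposition says that if the law is spread out and nearly stationary, then no small quadratic form is a useful descent direction. The Hessian of the loss in one neuron is, up to a small term, the average of $r_i\,xx^\top$ over the inputs on its kink. Under the spreading condition, almost all inputs meet the kinks at the same rate.

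\begin{proposition}\label{land}
If $\mu$ satisfies \eqref{sc}, then every quadratic form $Q$ satisfies
$$-\E\ip r{Q(x)}\le Cnh\,\|Q\|_\kappa\,(1+\mathcal I/k).$$
\end{proposition}

\begin{proof}[Proof of Proposition \ref{land}]
Let $H$ be admissible in \eqref{qn}. Since $\sum_ir_i=0$, we may replace each $A_i$ by $A_i+H$, which lies between $0$ and $2H$. It therefore suffices to fix $i$ and a matrix $A\succeq0$, put $\pi(x)=x^\top Ax$, and prove
\begin{equation}\label{goal}
-\E[r_i\pi]\le Ch\,(\kappa\tr A+\|\pi\|_4)(1+\mathcal I/k).
\end{equation}
We use that $\nabla\mu$ is integrable, so that integration by parts against bounded Lipschitz functions is valid.

\emph{Step 1: a second-order inequality.} Fix $j\in J_i$ and a unit vector $u$, and let $X=\ip u{\nabla_jU}$. Then
$$\E[X\ip u{Y_j}]=\E[X\ip u{S_j}-X^2]\le\tfrac14\E|S_j|^2.$$
Integration by parts gives $\E[\ip u{z_j}\ip u{Y_j}]=-1$. With \eqref{grad}, this yields
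\begin{equation}\label{so}
B\,\E\big[\ip ux\,r_i\,\sigma'(\ip{z_j}x)\,\ip u{Y_j}\big]\le1+\tfrac14\E|S_j|^2.
\end{equation}
Now fix $(x,y)$ and write $u=\ip ux\,x+u^\perp$. The bounded function $r_i\,\sigma'(\ip{z_j}x)$ does not change when $z_j$ moves along $u^\perp$. The derivative of $\mu$ in that direction integrates to zero on almost every line parallel to it. So $u^\perp$ contributes nothing, and we may replace $\ip u{Y_j}$ by $\ip ux\ip x{Y_j}$ in \eqref{so}. Sum over the eigenvectors $u$ of $A$, weighted by the eigenvalues, and average over $j$:
\begin{equation}\label{so2}
\E\big[\pi\,r_i\avg_j\sigma'(\ip{z_j}x)\ip x{Y_j}\big]\le h\kappa\,\tr A\;(1+\mathcal I/k).
\end{equation}

\emph{Step 2: rounding the kink.} Let $\rho=h^4$, and define
$$\psi(a)=\max(0,1-|a|/\rho),\qquad \chi(a)=\rho^{-1}\int_{-\infty}^a\psi.$$
Then $|\sigma'-\chi|\le1_{[-\rho,\rho]}$. Let $\omega=\avg_j1_{\{|\ip{z_j}x|\le\rho\}}$. Apply Lemma \ref{geo} to the trapezoid that equals $1$ on $[-\rho,\rho]$ and vanishes outside $[-2\rho,2\rho]$. This gives $\|\omega\|_2\le2\rho+3h^5\le5h^4$.

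Since $Y_j=S_j-z_j-B\nabla_jl$ and $x$ is independent of $Z$,
$$\big(\E\avg_j\ip x{Y_j}^2\big)^{1/2}\le\sqrt{\kappa\mathcal I/k}+2+\kappa B\le Ch^{-1}(1+\mathcal I/k).$$
Use Cauchy--Schwarz in $j$, and then H\"older's inequality with exponents $4,4,2$. Replacing $\sigma'$ by $\chi$ changes the left side of \eqref{so2} by at most
\begin{equation}\label{err}
\|\pi\|_4\,\|\omega\|_2^{1/2}\big(\E\avg_j\ip x{Y_j}^2\big)^{1/2}\le Ch\,\|\pi\|_4(1+\mathcal I/k).
\end{equation}

\emph{Step 3: evaluating the rounded term.} For fixed $(x,y)$, integrate by parts in $z_j$ along $x$:
$$\E_\mu\big[r_i\,\chi(\ip{z_j}x)\ip x{Y_j}\big]=-\rho^{-1}\E_\mu\big[r_i\,\psi(\ip{z_j}x)\big]-\tau\,\E_\mu\big[\partial_i^2\ell\cdot(\sigma'\chi)(\ip{z_j}x)\big].$$
The last term is at most $\tau/h\le h$ in absolute value. By Lemma \ref{geo}, $\rho^{-1}\avg_j\psi(\ip{z_j}x)$ is within $3h$ in $L^2$ of the constant $c=\bar\psi/\rho$. Multiplying by $\pi$, averaging, and using \eqref{so2} and \eqref{err}, we obtain
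$$-c\,\E[r_i\pi]\le h\kappa\,\tr A\;(1+\mathcal I/k)+Ch\,\|\pi\|_4(1+\mathcal I/k).$$
The constant $c$ is an average of the Gaussian density over a subset of $[-1,1]$, so $c\ge1/5$. This proves \eqref{goal}.
\end{proof}

\section{Convergence Analysis}
\subsection{Population Loss}
Let $\tau_s=\tau_0e^{-\kappa s}$ for $0\le s\le T\eta$, so that $\tau_{T\eta}=h\tau_0=h^{-20}/k$. Put $Z^t=W^t/\tau_{t\eta}$. For $s=t\eta+a$ with $0\le a\le\eta$, define
\begin{equation}\label{int}
Z_s=(1-a)Z^t-aB\,G^t-\sqrt{2a}\,\xi^t .
\end{equation}
By \eqref{gd}, this equals $Z^{t+1}$ when $a=\eta$. Let $\mu_s$ be the density of $Z_s$. Below we always have $\kappa\ge1/d$ and $T\ge(kd)^C$, and in particular $\eta\le1/2$.

\begin{lemma}\label{crude}
For any training distribution on the sphere, $\E|Z_s|^2\le2kB^2+2nkd$ for all $s$. Moreover $\E\sup_{x,y}\ell(f(W^T;x),y)\le(d/h)^C$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{crude}]
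We have $|G^t|^2\le2k$, because $\sum_ir_i^2\le2$. By convexity of the square,
$$\E|Z_s|^2\le(1-a)\E|Z^t|^2+a(2kB^2+2nkd).$$
The first claim follows by induction. The second follows from $\ell\le n+2\sqrt k\,|W^T|$, $W^T=h^{-20}Z^T/k$ and $B\le d/h$.
\end{proof}

For the rest of this subsection, assume the hypotheses of Theorem \ref{main1}(a). Our Lyapunov function is the free energy
$$F(s)=\E\,l(\tau_sZ_s)+\frac{\tau_s}B\,\KL(\mu_s\|\gamma).$$
The symbols $r,U,Y,S,\mathcal I$ refer to $(\mu_s,\tau_s)$, and $f=f(\tau_sZ_s;x)$.

\begin{lemma}\label{descent}
The function $F$ is continuous. When $s$ is not a multiple of $\eta$, it is differentiable and
$$F'\le-\kappa\Big(\E\ip rf+\frac{\tau_s}B\KL(\mu_s\|\gamma)\Big)-\frac{\tau_s}{2B}\,\mathcal I+\kappa h .$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{descent}]
\emph{Regularity.} A change of variables in \eqref{int} gives
$$\mu_s(Z)=(1-a)^{-nkd}\int\mu_{t\eta}(Z')\;\E\big[\gamma(\xi-\sqrt{a/2}\,BG^t)\,\big|\,Z^t=Z'\big]\,d\xi,\qquad Z'=\frac{Z+\sqrt{2a}\,\xi}{1-a}.$$
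As $G^t$ is bounded, the conditional expectation is at most a constant times $e^{-|\xi|^2/4}$. Induction on $t$ shows that all the $\mu_s$ are bounded by a multiple of one Gaussian density. Dominated convergence then shows that $\mu_s(Z)$, and hence $F$, is continuous in $s$.

For $a>0$, the density $\mu_s$ is a Gaussian convolution of a law with Gaussian tails. It is therefore smooth and positive, its derivatives decay rapidly, $\log\mu_s$ grows at most quadratically, and $\E|Y|^2$ is finite. This justifies the calculations below and the use of Section 4.2.

\emph{The derivative.} Differentiating the Gaussian kernel in \eqref{int} gives
$$\partial_s\mu_s=\nabla\cdot\big(\mu_s(S+e)\big),\qquad e=\E[Z^t+BG^t\mid Z_s]-\nabla U(Z_s).$$
For fixed $\tau$, the free energy equals $(\tau/B)\int\mu\,(\log\mu+U)$ plus a constant. By homogeneity, $\tau\,\partial_\tau l(\tau Z)=\E_\D\ip rf$. Hence
\begin{equation}\label{dF}
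F'=-\kappa\Big(\E\ip rf+\frac{\tau_s}B\KL(\mu_s\|\gamma)\Big)-\frac{\tau_s}B\,\E\ip S{S+e}.
\end{equation}
We have $\E\ip S{S+e}\ge\frac34\mathcal I-\E|e|^2$ and $\tau_s/B\le\kappa h$. So it remains to show that $\E|e|^2\le(1+\mathcal I)/4$.

\emph{The discretization error.} Let $K$ denote any quantity bounded by $(kd)^C$. This covers $n$, $1/h$ and $B$. With $\zeta=G^t-\nabla l(W^t)$,
$$e=\E\big[Z^t-Z_s\,\big|\,Z_s\big]+B\,\E\big[\nabla l(W^t)-\nabla l(\tau_sZ_s)\,\big|\,Z_s\big]+B\,\E[\zeta\mid Z_s].$$
By Lemma \ref{crude}, both $\E|Z^t-Z_s|^2$ and $\E|W^t-\tau_sZ_s|^2$ are at most $K\eta$. This bounds the first term.

For the second term, note that the residual is $K$-Lipschitz in $W$. So we only need the probability that $\sigma'(\ip{z_j}x)$ differs between $Z^t$ and $Z_s$. Fix $x$ and $j$, and let $c_\delta$ be the identity clipped to $[-\delta,\delta]$. At time $s$, integration by parts gives
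$$\Prob(|\ip{z_j}x|\le\delta)=-\E\big[c_\delta(\ip{z_j}x)\ip x{Y_j}\big]\le\delta\,(\sqrt{\mathcal I}+K).$$
The probability of a difference is thus at most $\delta(\sqrt{\mathcal I}+K)+K\eta/\delta^2$. Taking $\delta=\eta^{1/3}$, we see that the second term has mean square at most $K\eta^{1/3}(1+\sqrt{\mathcal I})$.

For the third term, condition also on $Z^t$, which can only increase the mean square. Given $Z^t$, the matrix $\zeta$ is centered and bounded by $K$, and observing $Z_s$ amounts to observing $aB\zeta+\sqrt{2a}\,\xi^t$. Comparison with $N(0,2aI)$ shows that the mutual information between $\zeta$ and this observation is at most $aB^2\E|\zeta|^2/4\le K\eta$. Apply Pinsker's inequality to the posterior and prior laws of $\zeta$. It gives $\E\big|\E[\zeta\mid Z^t,Z_s]\big|^2\le K\eta$.

Altogether $\E|e|^2\le K\eta^{1/3}(1+\sqrt{\mathcal I})$. The lower bound on $T$ makes $K\eta^{1/3}\le1/8$, and then $\E|e|^2\le(1+\mathcal I)/4$.
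\end{proof}

We now use this inequality twice. Comparison with the zero function gives the spreading condition. That condition then permits comparison with any quadratic form.

\begin{proposition}\label{conv}
Under the hypotheses of Theorem \ref{main1}(a), the law $\mu_s$ satisfies \eqref{sc} for all $s\le T\eta$. For every quadratic form $Q$,
$$\E\,l(W^T)\le F(T\eta)\le l(Q)+Cnh(1+\|Q\|_\kappa).$$
\end{proposition}

\begin{proof}[Proof of Proposition \ref{conv}]
Convexity of the loss gives $\ip rf\ge\ell(f,y)-\ell(Q(x),y)+\ip r{Q(x)}$. So Lemma \ref{descent} implies
\begin{equation}\label{ode}
F'\le-\kappa\big(F-l(Q)-h\big)-\kappa\,\E\ip r{Q(x)}-\tfrac12\kappa h\tau_s\,\mathcal I.
\end{equation}
At initialization, for fixed $x$, the outputs $f_i$ have a common mean and variance at most $\tau_0^2k\le1$. As the loss ignores common shifts,
\begin{equation}\label{init}
\big(\E\,\ell(f(W^0;x),y)^2\big)^{1/2}\le n+\sqrt{2n}\le2n .
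\end{equation}
Thus $F(0)\le2n$. Taking $Q=0$ in \eqref{ode} gives $F'\le-\kappa(F-n-h)$, so $F\le2n$ at all times. Since $n\le1/h$ and $\tau_s\ge h^{-20}/k$,
$$\KL(\mu_s\|\gamma)\le2nB/\tau_s\le2h^{18}k/\kappa.$$
This is \eqref{sc}.

If $\|Q\|_\kappa>1/h$, the claim follows from $F\le2n$. Otherwise, insert Proposition \ref{land} into \eqref{ode}. The coefficient of $\mathcal I$ is at most
$$\frac{\kappa h}k\Big(Cn\|Q\|_\kappa-\tfrac12\tau_sk\Big)\le\frac{\kappa h}k\Big(Ch^{-2}-\tfrac12h^{-20}\Big)\le0 .$$
Therefore $F'\le-\kappa\big(F-l(Q)-h-Cnh\|Q\|_\kappa\big)$. Since $F$ is continuous and $e^{-\kappa T\eta}=h$, integration gives
$$F(T\eta)\le l(Q)+h+Cnh\|Q\|_\kappa+2nh.\qedhere$$
\end{proof}

\subsection{Finite Samples}
The spreading condition also controls generalization, uniformly in the width.

\begin{lemma}\label{gen}
Let $k\ge h^{-42}$, $\tau=h^{-20}/k$ and $N\ge h^{-24}/\kappa$. There is a function $\Gamma\ge0$ of the sample, with $\E\,\Gamma\le Cnh$, such that
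$$\E_{Z\sim\mu}\big[l(\tau Z)-\hat l(\tau Z)\big]\le\Gamma$$
for all laws $\mu$ that satisfy \eqref{sc}.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{gen}]
Let $\lambda=\kappa h^{-17}/k$, and define
$$\Phi(Z^\circ)=\sup_\Delta\big[(l-\hat l)(\tau(Z^\circ+\Delta))-\lambda|\Delta|^2\big].$$
Under \eqref{sc}, the coupling (F1) has $\lambda\E|Z-Z^\circ|^2\le4h$. So we may take $\Gamma=4h+\E_{Z^\circ\sim\gamma}\max(\Phi,0)$.

Fix $Z^\circ$. Let $(x_a,y_a)$ be the examples, and let $\xi_a$ and $\xi_{ai}$ be independent standard Gaussians. We symmetrize and then apply (F3) twice, first because $\ell$ is $\sqrt2$-Lipschitz and then because $\sigma$ is $1$-Lipschitz:
\begin{align*}
\E\,\Phi&\le\E\sup_\Delta\Big[\frac CN\sum_a\xi_a\,\ell\big(f(\tau(Z^\circ+\Delta);x_a),y_a\big)-\lambda|\Delta|^2\Big]\\
&\le\sum_i\sum_{j\in J_i}\E\sup_{u\in\R^d}\Big[\frac{C\tau}N\sum_a\xi_{ai}\,\sigma(\ip{z_j^\circ+u}{x_a})-\lambda|u|^2\Big]\\
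&\le nk\;\E\sup_{u\in\R^d}\Big[\frac{C\tau}N\sum_a\xi_a\ip u{x_a}-\lambda|u|^2\Big]
\le\frac{Cnk\tau^2}{\lambda N}\le Cnh .
\end{align*}
In the second line the supremum has split over the neurons. Finally $\Phi\ge(l-\hat l)(\tau Z^\circ)$. The bound \eqref{init} also holds at scale $\tau$, so the negative part of $\Phi$ has mean at most $2n/\sqrt N\le Cnh$.
\end{proof}

The normalization \eqref{norm} removes the hypothesis on $\Sigma$. This step works for any feature map.

\begin{proposition}\label{white}
Let $\D$ be arbitrary and let $\phi$ be any fixed map into the unit ball of $\R^m$. Let $\kappa,k,m,N,T$ be as in Theorem \ref{main2}, and train on the inputs \eqref{norm}. Then every quadratic form $Q$ on $\R^m$ satisfies
$$\E\,l(W^T)\le l(Q\circ\phi)+Cnh(1+\|Q\|_\kappa),$$
where the norm is computed under the law of $\phi(x)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{white}]
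Let $\Sigma_\phi=\E\,\phi\phi^\top$ and $M=\Sigma_\phi+\frac\kappa4I$. The matrix $M^{-1/2}(\phi\phi^\top+\frac\kappa4I)M^{-1/2}$ has mean $I$ and norm at most $5/\kappa$. By (F2), except with probability $me^{-N\kappa/40}$,
$$\Sigma_\phi\preceq M\preceq2\big(\hat\Sigma_\phi+\tfrac\kappa4I\big)=\tfrac\kappa2\,\Omega^{-2}.$$
By Lemma \ref{crude} in dimension $2m$, the exceptional event contributes at most $h$.

Outside that event, $\E[\tilde x\tilde x^\top\mid\Omega]$ is block diagonal, and its blocks have norms at most $\kappa/2$ and $1/m\le\kappa/2$. So Theorem \ref{main1}(b) applies to the law of $(\tilde x,y)$ given $\Omega$.

The function $Q\circ\phi$ is a quadratic form in $\tilde x$, with matrices $\Omega^{-1}A_i\Omega^{-1}$ in the first block. If $H$ is admissible for $Q$, then $\Omega^{-1}H\Omega^{-1}$ is admissible for this form. The $L^4$ term in \eqref{qn} is unchanged, and
$$\E\,\kappa\tr(\Omega^{-1}H\Omega^{-1})=\kappa\tr H+4\,\E\,\phi^\top H\phi .$$
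The new norm therefore has mean at most $5\|Q\|_\kappa$. Averaging over $\Omega$ completes the proof.
\end{proof}

\section{Examples}
In this section $\ell$ is the cross-entropy and $0<\epsilon<1$. A misclassified input costs at least $\log2$, so a bound on the loss is also a bound on the error.

\subsection{Unions of Subspaces}
Let each class be a nonempty union of at most $q$ subspaces of $\R^d$. Assume the following, for some $d_*\ge1$, $\Lambda\ge1$ and $\theta\in(0,1]$.
\begin{enumerate}
\item Every subspace has dimension between $d_*/\Lambda$ and $d_*$.
\item If $V$ and $V'$ have different labels, then some unit vector of $V$ is at distance at least $\theta$ from $V'$.
\item The input law is a mixture of one component per subspace. Each component has density at most $\Lambda$ with respect to the uniform law on the unit sphere of its subspace.
\end{enumerate}
The second condition involves only one direction. Two hyperplanes, for example, may share all the others. After the inputs are scaled to unit length, the model of \cite{LYX} is a special case with $q=1$ and $\theta=1$.

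\begin{corollary}\label{sub}
There is $R\le(2n\Lambda/(\theta\epsilon))^{C_q}$ such that algorithm \eqref{gd}, with at most $R$ trained neurons, reaches expected test error at most $\epsilon$ in each of the following cases.
\begin{enumerate}
\item[(a)] For $q=1$: with the two-layer network, $R\,d_*\log(2d)$ examples and $(Rd)^C$ steps.
\item[(b)] For any $q$: with the three-layer network, $R\,d_*^{\,q}\log(2d_*)$ examples and $(Rd_*^{\,q})^C$ steps.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{sub}]
For $V,V'$ with different labels, choose a unit vector $u_{V,V'}\perp V'$ whose projection on $V$ has length at least $\theta$. For a class $i$ and a subspace $V$ of another class, put
$$g_{i,V}(x)=\prod_{V'\text{ in class }i}\sqrt{d_*}\,\ip{u_{V,V'}}x,\qquad Q_i=-c\sum_{V\text{ not in class }i}g_{i,V}^2 .$$
Let $x\in V$ have label $y$. Then $Q_y(x)=0$, and $Q_i(x)\le-c\,g_{i,V}(x)^2$ for $i\ne y$. So $\ell(Q(x),y)\le\sum_{i\ne y}\exp(-c\,g_{i,V}(x)^2)$.

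Under the component on $V$, each factor of $g_{i,V}$ has absolute value below $\delta\le1$ with probability at most $C\Lambda\delta/\theta$. Hence
$$l(Q)\le n\big(Cq\Lambda\delta/\theta+\exp(-c\,\delta^{2q})\big).$$
This is at most $\epsilon/4$ for $\delta=\epsilon\theta/(8Cnq\Lambda)$ and $c=\delta^{-2q}\log(8n/\epsilon)$.

A product of at most $q$ unit linear forms has coefficient norm at most $\sqrt{q!}$, so $|g_{i,V}|\le C_qd_*^{\,q/2}$. H\"older's inequality and the moments of the uniform law give $\|g_{i,V}\|_8\le C_q\Lambda^q$. With $\kappa=d_*^{-q}$ we get $\|Q\|_{q,\kappa}\le C_q\,c\,n^2\Lambda^{2q}$. Part (b) follows from Theorem \ref{main2}, with $h$ a small multiple of $\epsilon/(c\,n^3\Lambda^{2q})$.

If $q=1$, then $Q$ is a quadratic form and $\|\Sigma\|\le\min(1,\Lambda^2/d_*)$. Take $\kappa=2\min(1,\Lambda^2/d_*)$, so that $1/\kappa\le d_*$. The matrix $H=c\,d_*\sum u_{V,V'}u_{V,V'}^\top$ shows that $\|Q\|_\kappa\le Cc\,n^2\Lambda^2$. Part (a) follows from Theorem \ref{main1}(b).
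\end{proof}

\subsection{Juntas and Multi-Index Polynomials}
Here $q=\lceil p/2\rceil$ and $\kappa=d^{-q}$.

\begin{corollary}\label{junta}
Fix $n,p,\epsilon$. Let $x$ have any distribution on $\{\pm d^{-1/2}\}^d$, and suppose that the law of $y$ given $x$ depends on $p$ coordinates. The three-layer network reaches the Bayes cross-entropy up to $\epsilon$ in expectation, with $O(1)$ trained neurons, $O(d^{\lceil p/2\rceil}\log d)$ examples and $d^{O(p)}$ steps.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{junta}]
Let $Q_i(x)=\log\big(\Prob(y=i\mid x)+\epsilon/(2n)\big)$. Its loss exceeds the Bayes value by at most $\epsilon/2$, and $|Q_i(x)|\le\log(2n/\epsilon)$. Expand $Q_i$ in the $2^p$ characters $\prod_{a\in A}\sqrt d\,x_a$ of the relevant coordinates. Each character is a product of two characters $g,g'$ of degree at most $q$, and $[g],[g']\le2$. So $\|Q\|_{q,\kappa}\le4n2^p\log(2n/\epsilon)$. Apply Theorem \ref{main2}.
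\end{proof}

The whole procedure is rotation invariant. Corollary \ref{junta} therefore also holds when the cube is given in an unknown orthonormal basis, where a search over sets of coordinates is not available.

The same splitting applies to any fixed polynomial of degree $p$ in a bounded number of projections $\sqrt d\,\ip{u_a}x$ with $|u_a|=1$. If these projections have bounded moments of order $8q$, then $\|Q\|_{q,\kappa}=O(1)$. The other directions of the input and the labels can be arbitrary.

\section{Conclusions and Future Work}
A ReLU layer of dimension-free width, trained by noisy gradient descent, competes in polynomial time with the low-rank quadratic forms of its input. On top of a normalized random layer, it learns low-rank polynomials of any degree under any distribution. For even degree, the number of examples is about the square root of what a kernel method needs. One entropy bound gives both the favorable landscape and the generalization.

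The results have clear limits. The injected noise is essential to our proof, so noise-free gradient descent on non-orthogonal subspaces is not covered. The width depends on the target accuracy, and we do not prove convergence to zero loss at a fixed width. For degree above two, the first layer is frozen and its output is normalized explicitly. It would be valuable to know whether training all layers can replace this normalization, and whether the exponent $p/2$ can be reached for odd $p$.

\end{document}
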